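# Exact Limit Laws for Minimax Matching and Uniform-in-Bandwidth Allocation in Dimension at Least Three

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $P$ have a continuous positive density on a convex polytope or a compact connected $C^1$ domain of $\mathbb R^d$, $d\ge3$. We show that, with probability tending to one, the $\infty$-Wasserstein distance between $P$ and its empirical measure equals the covering radius of the sample. This gives the exact constant, in probability, in the Shor–Yukich matching theorem, and a Gumbel limit for uniform samples on $C^2$ domains. These results come from a single allocation whose tail is asymptotically optimal, uniformly in the bandwidth. For $d\ge3$, we also obtain a translation-equivariant allocation of Lebesgue measure to a Poisson process whose distance has a tail equivalent to that of the distance to the nearest point.

**Keywords** Minimax matching · Wasserstein distance · Covering radius · Poisson allocation · Weak laws

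**AMS Subject Classification** Primary 60D05, 60F05; Secondary 60G55, 49Q22

## 1 Introduction and Motivation

We determine how far mass must travel when a multivariate distribution is shared equally among the points of a sample. The main result is Theorem 2.1, and we begin with its consequences for matching, collected in Theorem 1.1. Let $X_1,X_2,\ldots$ be independent and identically distributed random vectors, with law $P$ supported by a compact set $\Omega\subset\mathbb R^d$. We work under the following conditions.

- (A.1) $d\ge3$.
- (A.2) $\Omega$ is either a convex polytope with non-empty interior, or a connected $C^1$ domain, that is, near each boundary point it is the region above the graph of a $C^1$ function.
- (A.3) $P$ has a density $f$ which is continuous and positive on $\Omega$.

We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, $B(x,r)$ for the closed ball, and $\omega:=|B(0,1)|$. The letters $c,C$ denote positive constants depending only on $\Omega$ and $f$, which may change from line to line.

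Let $P_n$ be the empirical measure of $X_1,\ldots,X_n$. For $1\le p\le\infty$, set
$$W_{p,n}:=\inf_\pi\big\|\,|x-y|\,\big\|_{L^p(\pi)},$$
where $\pi$ ranges over the couplings of $P$ and $P_n$. Introduce the distance to the sample and the *covering radius*,
$$D_n(x):=\min_{1\le i\le n}|x-X_i|,\qquad R_n:=\max_{x\in\Omega}D_n(x).$$
The mass at $x$ must travel at least $D_n(x)$, so that
$$W_{\infty,n}\ge R_n\quad\text{and}\quad W_{p,n}^p\ge\int D_n^p\,dP\quad(p<\infty).\tag{1.1}$$
These bounds ignore the constraint that each sample point receives mass $1/n$. We show that the first is nevertheless an equality with high probability, and that the second is nearly one for large $p$.

**Theorem 1.1** *Assume (A.1)–(A.3).*

*(i) For all large $n$,*
$$\mathbb P(W_{\infty,n}\ne R_n)\le\exp\{-c(\log n)^{1-1/d}\}.\tag{1.2}$$

*(ii) If $\Omega$ is a $C^1$ domain, then, as $n\to\infty$,*
$$\frac{n\omega W_{\infty,n}^d}{\log n}\ \xrightarrow{\ \mathbb P\ }\ \max\Big\{\frac1{\min_\Omega f},\ \frac{2(d-1)}{d\,\min_{\partial\Omega}f}\Big\}.\tag{1.3}$$
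*If $P$ is uniform on $[0,1]^d$, the same ratio converges in probability to $2^{d-1}/d$.*

*(iii) If $\Omega$ is a $C^2$ domain and $f\equiv f_0$, there is a constant $\kappa>0$ such that, for each $t\in\mathbb R$,*
$$\mathbb P\Big(\tfrac12n\omega f_0W_{\infty,n}^d-\tfrac{d-1}{d}\log n-\big(d-2+\tfrac1d\big)\log\log n\le t\Big)\to\exp(-\kappa e^{-t}).\tag{1.4}$$

*(iv) For all large $n$ and all $1\le p\le cn$,*
$$1\le\frac{\mathbb EW_{p,n}^p}{\mathbb E\int D_n^p\,dP}\le1+C\exp(-cp^{1-1/d}).\tag{1.5}$$

*Remark 1.1*

1°) For the uniform law on the cube and $d\ge3$, Shor and Yukich [16] proved that $W_{\infty,n}$ has order $(n^{-1}\log n)^{1/d}$. García Trillos and Slepčev [6] extended the upper bound to Lipschitz domains and to densities bounded above and below. To our knowledge, neither the constant nor a limiting distribution was known.

2°) Let $n=m^d$, let $P$ be uniform on $[0,1]^d$, and let $L_n$ be the least possible length of the longest edge in a matching of the sample to the centres of the $m^d$ congruent subcubes. Birkhoff's theorem and the triangle inequality give $|L_n-W_{\infty,n}|\le\sqrt d/(2m)$. Hence the minimax grid matching length satisfies
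$$L_n=(1+o_{\mathbb P}(1))\Big\{\frac{2^{d-1}\log n}{d\,\omega\,n}\Big\}^{1/d}.$$

3°) Condition (A.1) cannot be dropped. In the unit square, $W_{\infty,n}$ has order $n^{-1/2}(\log n)^{3/4}$ (Leighton and Shor [12]), whereas $R_n$ has order $n^{-1/2}(\log n)^{1/2}$.

4°) The covering radius and the related maximal spacings are well understood; see Deheuvels [2], Janson [9] and Penrose [15]. By (1.2), every weak limit theorem for $R_n$ under (A.1)–(A.3) holds for $W_{\infty,n}$. Assertions (ii) and (iii) are instances of this.

5°) For the uniform law on the cube, $d\ge3$, and fixed $p$, Goldman and Trevisan [7] showed that $n^{p/d}\mathbb EW_{p,n}^p$ converges. By (1.5), the limit is $\Gamma(1+p/d)\,\omega^{-p/d}\{1+O(e^{-cp^{1-1/d}})\}$ as $p\to\infty$.

6°) That an isolated vertex is the last obstruction is a classical principle for matchings in random graphs (Erdős and Rényi [4]) and for connectivity of geometric graphs (Penrose [14]). To our recollection, X. Pérez-Giménez and A. Raz have announced in lectures a result of this kind for perfect matchings between two independent uniform samples in a cube, $d\ge3$. We have not seen their proof, and we do not treat the two-sample problem.

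Our starting point is the uniform-in-bandwidth functional limit law of Deheuvels [3], which concerns windows of volume $h$ with $nh/\log n\to\infty$. Its proof reduces a window to $N$ cells, whose normalized counts cluster on the unit ball of $\mathbb R^N$, whatever $N$ is. The total deviation available in a window thus does not grow with the number of cells. This suggests that, even at the critical volume $h\asymp n^{-1}\log n$, a set whose boundary crosses many cells cannot violate Hall's marriage condition. We make this precise, and then use the Brunn–Minkowski inequality to show that an empty ball is by far the most likely of the remaining obstructions.

The paper is organized as follows. Section 2 states the main result and its Poisson counterpart, collects the geometric facts we need, and deduces Theorem 1.1. Section 3 proves the main result.

## 2 Uniform-in-Bandwidth Allocation Laws

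### 2.1 Main Result

An *allocation* is a map $T_n:\Omega\to\{X_1,\ldots,X_n\}$, jointly measurable in $x$ and the sample, such that $P(T_n^{-1}\{X_i\})=1/n$ for each $i$, almost surely. For a bandwidth $h>0$, set
$$v_n(h):=\mathbb E\,P\{x:D_n(x)>h^{1/d}\},\qquad M_n(h):=\big\{x\in\Omega:|T_n(x)-x|>\max(h^{1/d},D_n(x))\big\}.$$
Thus $M_n(h)$ consists of the points which travel farther than $h^{1/d}$ and do not go to a nearest sample point.

**Theorem 2.1** *Assume (A.1)–(A.3). There is an $h_0>0$ such that, for all large $n$, there exists an allocation $T_n$ satisfying, for every $0<h\le h_0$,*
$$\mathbb E\,P(M_n(h))+\frac1n\,\mathbb P(M_n(h)\ne\emptyset)\le C\exp\{-c(nh)^{1-1/d}\}\,v_n(h).\tag{2.1}$$

*Remark 2.1*

1°) The allocation does not depend on $h$. Whenever $na_n\to\infty$ and $a_n\le h_0$, (2.1) gives
$$\sup_{a_n\le h\le h_0}\Big|\frac{\mathbb E\,P\{x:|T_n(x)-x|>h^{1/d}\}}{v_n(h)}-1\Big|\to0.$$
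The ratio is at least $1$ for every allocation. Hence $T_n$ is asymptotically optimal at all these bandwidths at once.

2°) For the uniform law on the cube, Talagrand [18] obtained transport bounds which correspond to a tail $Ce^{-cnh}$, with an unspecified $c$. Theorem 2.1 identifies both the exponent and the prefactor.

### 2.2 A Tail Law for Poisson Allocations

Let $\xi$ be a Poisson process of unit intensity on $\mathbb R^d$. An *equivariant allocation* is a measurable rule $(\xi,x)\mapsto T_\xi(x)\in\xi$, defined for almost every $x$, with two properties: almost surely each point of $\xi$ receives a set of volume $1$, and $T_{\xi+v}(x+v)=T_\xi(x)+v$. No additional randomness is allowed. Note that $\mathbb P(\operatorname{dist}(0,\xi)>s)=e^{-\omega s^d}$.

**Theorem 2.2** *Let $d\ge3$. There exists an equivariant allocation such that, for all large $s$,*
$$\mathbb P(|T_\xi(0)|>s)\le e^{-\omega s^d}\big(1+e^{-cs^{d-1}}\big).\tag{2.2}$$
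*Conversely, every equivariant allocation satisfies, for all large $s$,*
$$\mathbb P(|T_\xi(0)|>s)\ge e^{-\omega s^d}\big(1+e^{-Cs^{d-1}}\big).\tag{2.3}$$
*Here $c$ and $C$ depend only on $d$.*

*Remark 2.2* Holroyd and Peres [8] used [18] to obtain a randomized rule with tail $Ce^{-cs^d}$. Markó and Timár [13] obtained such a tail without randomization, and for the diameter of the whole cell. Theorem 2.2 concerns the distance only, and gives its optimal tail up to a factor $1+o(1)$.

### 2.3 Properties of the Support

**Lemma 2.1** *There exist $r_1>0$ and $\beta\ge1$ with the following properties.*

*(a) Each $x\in\Omega$ is the vertex of a convex circular sector contained in $\Omega$, of fixed aperture and radius $r_1$.*

*(b) Any $x,y\in\Omega$ with $|x-y|\le r_1$ are joined in $\Omega$ by a path of length at most $2|x-y|$.*

*(c) For each $x\in\Omega$ there is a $\beta$-Lipschitz function $\psi_x$ on $\mathbb R^d$, with $\psi_x(x)=0$ and $\psi_x(y)\ge|y-x|$, such that $\{y\in\Omega:s\le\psi_x(y)\le t\}$ is connected for $0\le s\le t\le r_1$.*

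*(d) There are a ball $B_1\subset\Omega$ and a Borel vector kernel $G$, with $|G(x,y)|\le C|x-y|^{1-d}$, such that, for all Lipschitz $g$ and all $y\in\Omega$,*
$$g(y)=\frac1{|B_1|}\int_{B_1}g+\int_\Omega\nabla g(x)\cdot G(x,y)\,dx.$$

*Proof* In both cases of (A.2), $\Omega$ coincides near each boundary point with an epigraph $\{y_d\ge\varphi(y')\}$, with $\varphi$ Lipschitz. Compactness gives (a). The map $\Psi(y):=(y',y_d-\varphi(y'))$ is bi-Lipschitz and sends the epigraph to a half-space. In the $C^1$ case its constants may be taken close to $1$, and pulling back a segment gives (b). For a polytope, (b) holds by convexity.

For (c), take $\psi_x(y):=|y-x|$ if $B(x,r_1)\subset\Omega$, and a constant multiple of $|\Psi(y)-\Psi(x)|$ otherwise. An annulus centred in a half-space meets that half-space in a connected set, because the intersection retracts radially onto a spherical cap.

For (d), choose finitely many balls $B_1,\ldots,B_m$ of a common small radius in the interior of $\Omega$, such that every sector in (a) contains one of them. If the sector at $y$ contains $B_j$, average
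$$g(y)-g(z)=\int_0^1\nabla g(y+t(z-y))\cdot(y-z)\,dt$$
over $z\in B_j$. The substitution $x=y+t(z-y)$ yields a kernel bounded by
$$C|x-y|\int_{|x-y|/r_1}^\infty t^{-d-1}dt\le C|x-y|^{1-d}.$$
If the common radius is small enough, $B_j$ can be translated to $B_1$ along a polygonal path inside $\Omega$. This expresses the difference of the two averages of $g$ through a bounded kernel. ∎

From now on we dilate space by $n^{1/d}$. Set
$$\Omega_n:=n^{1/d}\Omega,\qquad Y_i:=n^{1/d}X_i,\qquad\mu:=\sum_{i=1}^n\delta_{Y_i},\qquad\lambda(dx):=f(n^{-1/d}x)\mathbf 1_{\Omega_n}(x)\,dx.$$
Both $\mu$ and $\lambda$ have mass $n$. Lemma 2.1 holds for $\Omega_n$ with the same constants, except that $r_1$ becomes $r_1n^{1/d}$. Write $D(x):=\min_i|x-Y_i|$, $R:=\max_{\Omega_n}D$, $f_+:=\max f$, and
$$A^s:=\Omega_n\cap\bigcup_{x\in A}B(x,s),\qquad q(x,s):=\mathbb P(D(x)>s)=\Big(1-\frac{\lambda(B(x,s))}n\Big)^n,\qquad V(s):=\int q(x,s)\,\lambda(dx).$$
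Decrease $r_1$ so that $f_+\omega r_1^d\le1/4$. For $x,x'\in\Omega_n$ and $0<s'\le s\le r_1n^{1/d}$, Lemma 2.1(a) gives $\lambda(B(x,s))\ge cs^d$, and we have
$$e^{-2f_+\omega s^d}\le q(x,s)\le e^{-cs^d},\qquad\Big|\log\frac{q(x,s)}{q(x',s')}\Big|\le Cs^{d-1}(|x-x'|+s-s').\tag{2.4}$$

**Lemma 2.2** *For $x,y\in\Omega_n$ and $0<2k\le r_1n^{1/d}$,*
$$\lambda(B(x,k)\cup B(y,k))\ge\min\{\lambda(B(x,k)),\lambda(B(y,k))\}+ck^{d-1}\min(|x-y|,k).$$

*Proof* It suffices to bound below the measure of the symmetric difference of the two balls. Write $y=x+se$ with $|e|=1$. If $s>2k$ the balls are disjoint, so let $0<s\le2k$.

For a small constant $c_0\le1$, the unit directions $\theta$ of the sector at $x$ with $|\theta\cdot e-s/(2k)|\ge c_0$ have surface measure at least $c$. For such $\theta$, the function $\phi(t):=|x+t\theta-y|^2-k^2$ satisfies $|\phi(k)|\ge2c_0ks$, and $|\phi'|\le8k$ on $[0,2k]$. It therefore has constant sign on $|t-k|<c_0s/4$. One half of this interval gives points $x+t\theta$ of the symmetric difference. Integration in polar coordinates concludes the proof. ∎

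**Lemma 2.3** *Fix $L\ge1$ and $0<\eta<1/2$. There are $C_L<\infty$ and $r_2=r_2(L,\eta)>0$ with the following property. For $z\in\Omega_n$ and $0<k\le r_2n^{1/d}$, there is a $z^*\in\Omega_n\cap B(z,C_Lk)$ such that every non-empty compact $A\subset\Omega_n\cap B(z,Lk)$ satisfies*
$$\lambda(A^{(1-\eta)k})^{1/d}\ge(1-2\eta)\big\{\lambda(A)^{1/d}+\lambda(B(z^*,k))^{1/d}\big\}.\tag{2.5}$$

*Proof* We find $z^*$ and a closed convex cone $\mathcal C$ with vertex $0$ such that
$$(\Omega_n\cap B(z,Lk))+(\mathcal C\cap B(0,k))\subset\Omega_n,\qquad|\Omega_n\cap B(z^*,k)|\le(1+o(1))\,|\mathcal C\cap B(0,k)|,$$
where $o(1)$ is uniform as $r_2\to0$. Then $A^{(1-\eta)k}$ contains $A+(\mathcal C\cap B(0,(1-\eta)k))$, and (2.5) follows from the Brunn–Minkowski inequality and the uniform continuity of $\log f$.

If $B(z,(L+1)k)\subset\Omega_n$, take $\mathcal C=\mathbb R^d$ and $z^*=z$. Otherwise, in the $C^1$ case, take for $z^*$ a nearest boundary point. Take for $\mathcal C$ a circular cone about the inward normal at $z^*$, with half-angle $\pi/2-o(1)$.

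For a polytope $\Omega_n=\bigcap_j\{x:e_j\cdot x\le b_j\}$, with $|e_j|=1$, put
$$J:=\{j:b_j-e_j\cdot z\le(L+1)k\},\qquad\mathcal C:=\{v:e_j\cdot v\le0\text{ for }j\in J\}.$$
The affine function $\sigma(x):=\sum_{j\in J}(b_j-e_j\cdot x)$ is either $0$ or at least $cn^{1/d}$ at each vertex. When $z$ is written as a convex combination of vertices, those with $\sigma>0$ therefore have total weight $O(Lkn^{-1/d})$. Removing them and renormalizing gives a point $z^*\in\Omega_n$ with $\sigma(z^*)=0$ and $|z-z^*|\le C_Lk$. Finally, $\Omega_n\subset z^*+\mathcal C$. ∎

### 2.4 Proof of Theorem 1.1

Let $T$ be the dilated allocation, and $M(s):=\{x\in\Omega_n:|T(x)-x|>\max(s,D(x))\}$. We may assume $h_0\le r_1^d$. With $s^d=nh$, (2.1) reads
$$\mathbb E\lambda(M(s))+\mathbb P(M(s)\ne\emptyset)\le Ce^{-cs^{d-1}}V(s)\quad\text{for }0<s\le(nh_0)^{1/d}.\tag{2.6}$$
We first show that, in the same range,
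$$\mathbb P(R\le s)\le\exp(-cs^{-d}V(s)),\qquad\mathbb P(R>s+1)\le CV(s).\tag{2.7}$$
If $R>s+1$, then $D>s$ on a ball of radius $1$ centred in $\Omega_n$. Markov's inequality gives the second bound.

For the first, choose a maximizer of $q(\cdot,s)$ over $Q\cap\Omega_n$ in each cube $Q$ of the grid $s\mathbb Z^d$ which meets $\Omega_n$. These points split into $4^d$ families, in each of which the balls of radius $s$ are disjoint. In one family, $\sum q(x,s)\ge cs^{-d}V(s)$. Multinomial counts are negatively associated [10], so the probability that all the balls of this family are occupied is at most $\prod(1-q(x,s))$. This proves (2.7).

*Proof of (i).* Choose $s_n$ with $V(s_n)=(\log n)^2$. By (2.4), $s_n^d\asymp\log n$. If $M(s_n)=\emptyset$ and $R>s_n$, then $|T(x)-x|\le R$ for all $x$, and so $W_{\infty,n}=R_n$ by (1.1). By (2.6) and (2.7), the complementary event has probability at most
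$$C(\log n)^2\exp\{-c(\log n)^{1-1/d}\}+n^{-c}.$$

*Proof of (ii).* Take $s^d=t\log n$, with $t>0$ fixed. In the $C^1$ case, separating the points within distance $s$ of the boundary from the others gives
$$V(s)=n^{1-t\omega\min_\Omega f+o(1)}+n^{1-1/d-\frac12t\omega\min_{\partial\Omega}f+o(1)}.$$
In the cube, the points within distance $s$ of exactly $d-j$ facets have total volume $n^{j/d+o(1)}$. Their balls have measure at least $2^{j-d}\omega s^d$, with asymptotic equality within distance $1$ of the corresponding $j$-dimensional face. Hence
$$V(s)=\sum_{j=0}^dn^{j/d-2^{j-d}t\omega+o(1)}.$$
By (2.7), $R^d/\log n$ converges in probability to the value of $t$ at which the largest exponent vanishes. Since $\max_jj2^{d-j}=2^{d-1}$, (ii) follows from (i).

*Proof of (iii).* Combine (i) with the following result of Penrose [15, Sect. 3].

**Fact 2.1** *Let $d\ge3$, and let $P$ be uniform on a compact $C^2$ domain. Then (1.4) holds with $R_n$ in place of $W_{\infty,n}$. The constant $\kappa$ is an explicit function of $d$, $f_0$ and the area of $\partial\Omega$.*

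*Proof of (iv).* Put $m_p:=n^{p/d}\,\mathbb E\int D_n^p\,dP=n^{-1}\int_0^\infty ps^{p-1}V(s)\,ds$. Using $T$ as a coupling, we get
$$n^{p/d}\,\mathbb EW_{p,n}^p\le m_p+\frac1n\int_0^{Cn^{1/d}}ps^{p-1}\,\mathbb E\lambda(M(s))\,ds.$$
Let $p\le nh_0$ and $s_*:=\frac12e^{-2f_+\omega}p^{1/d}$. By (2.4), $m_p\ge p^{p/d}V(p^{1/d})/n\ge(2s_*)^p$. We split the integral into three ranges.

- The range $s\le s_*$ contributes at most $s_*^p\le2^{-p}m_p$.
- By (2.6), the range $s_*<s\le(nh_0)^{1/d}$ contributes at most $Ce^{-cs_*^{d-1}}m_p$.
- By (2.4), (2.6) and monotonicity, the remaining range contributes at most $(Cn^{1/d})^pe^{-cn}$. This is at most $s_*^p$ when $p/n$ is small enough.

Together with (1.1), this proves (1.5). ∎

### 2.5 Proof of Theorem 2.2

Let $P$ be uniform on $[0,1]^d$, so that $V(s)/n\to e^{-\omega s^d}$ for fixed $s$. Let $U_n$ be uniform on $\Omega_n$ and independent of the sample. Put $\xi_n:=\sum_i\delta_{Y_i-U_n}$, and let $\pi_n$ be the image of $\lambda$ under $x\mapsto(x-U_n,T(x)-U_n)$.

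The pairs $(\xi_n,\pi_n)$ are tight for the vague topology. Let $(\xi,\pi)$ be a subsequential limit in distribution. Then $\xi$ is a unit Poisson process. The pair is stationary, since the total variation distance between $U_n$ and $U_n+v$ tends to $0$.

For a bounded open set $Q$, Fubini's theorem and (2.6) give
$$\limsup_n\mathbb E\,\pi_n\{(x,y):x\in Q\text{ or }y\in Q,\ |x-y|>s\}\le C|Q|e^{-\omega s^d}.$$
Thus no mass escapes to infinity, and the marginals of $\pi$ are Lebesgue measure and $\xi$. Vague convergence of counting measures to a non-zero limit implies locally uniform convergence of the distance functions. By lower semicontinuity, (2.6) therefore yields
$$\mathbb E\,\pi\{(x,y):x\in Q,\ |x-y|>\max(s,\operatorname{dist}(x,\xi))\}\le|Q|\,\Theta(s),\qquad\Theta(s):=Ce^{-\omega s^d-cs^{d-1}}.\tag{2.8}$$

The measure $\bar\pi:=\mathbb E(\pi\mid\xi)$ has the same marginals and also satisfies (2.8). To obtain an equivariant version, take the conditional expectation of $\pi(\cdot\times\{0\})$ given $\xi$ under the Palm law, and translate it to each point of $\xi$. The refined Campbell formula shows that this is a version of $\bar\pi$.

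We now turn $\bar\pi$ into a map. For each $Y\in\xi$, cut the Voronoi cell of $Y$ into pieces by the grid $Y+\delta d^{-1/2}\mathbb Z^d$. Cut each piece $H$ by hyperplanes orthogonal to the first axis into slices of volumes $\bar\pi(H\times\{Y'\})$, where the $Y'\in\xi$ are listed by increasing distance from $Y$. Send each slice to its $Y'$. This defines an equivariant allocation.

Since $H$ has diameter at most $\delta$, the volume of $H$ sent farther than $s$ to points other than $Y$ is at most
$$\bar\pi\{(x,y):x\in H,\ y\ne Y,\ |x-y|>s-\delta\}.$$
Summing over the pieces which meet a large cube, and using stationarity, we obtain
$$\mathbb P(|T_\xi(0)|>s)\le e^{-\omega s^d}+\Theta(s-\delta).$$
For $\delta$ small enough, this is (2.2).

For (2.3), let $A=B(0,\varrho)$ have volume $2$, and let $s\ge2\varrho$. With probability $2e^{-\omega(s+\varrho)^d}$, the process has one point in $A$ and no other point in $B(0,s+\varrho)$. On this event every $x\in A$ has $\operatorname{dist}(x,\xi)\le s$, and yet at least half of $A$ travels farther than $s$. By stationarity,
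$$\mathbb P(|T_\xi(0)|>s)\ge e^{-\omega s^d}+e^{-\omega(s+\varrho)^d}.\qquad∎$$

## 3 Proof of Theorem 2.1

We keep the dilated notation and prove (2.6). A radius $k$ is called *admissible* if $k_0\le k\le r_0n^{1/d}$. The constant $k_0$ is taken large and $r_0$ small, subject to finitely many requirements which appear below.

### 3.1 A Bound for the Empirical Field

With $G$ the kernel of Lemma 2.1(d) for $\Omega_n$, set $F(x):=\int G(x,y)\,(\mu-\lambda)(dy)$. Since $\mu-\lambda$ has total mass $0$, every Lipschitz $g$ satisfies
$$\int g\,d(\mu-\lambda)=\int_{\Omega_n}\nabla g\cdot F\,dx.\tag{3.1}$$
The field $F$ is an analogue of the gravitational field of Chatterjee, Peled, Peres and Romik [1]. The link between bounded transport, Hall's condition and such fields is due to Laczkovich [11] and to Sodin and Tsirelson [17]. Their criteria lose a constant factor. We avoid this loss by using $F$ only on large sets, where its average is small.

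We need the following form of Bernstein's inequality (Freedman [5]).

**Fact 3.1** *Suppose that the differences of a martingale are bounded in absolute value by $b$, and that their conditional variances sum to at most $\sigma^2$. Then the martingale exceeds its mean by $t$ with probability at most $\exp\{-t^2/(2\sigma^2+2bt)\}$.*

**Proposition 3.1** *For each $0<\varepsilon\le1$ there is an integer $N\ge d$ with the following property. For all $k\ge C/\varepsilon$, and every bounded Borel set $U\subset\mathbb R^d$ with $|U|\ge N\omega k^d$,*
$$\mathbb P\Big(\int_{U\cap\Omega_n}|F|>\varepsilon k|U|\Big)\le\exp(-3f_+\omega k^d).$$

*Proof* Since $d\ge3$,
$$\mathbb E|F(x)|\le2\int_{|x-y|\le1}|G(x,y)|\,\lambda(dy)+\Big\{\int_{|x-y|>1}|G(x,y)|^2\lambda(dy)\Big\}^{1/2}\le C.$$
Hence $Z:=\int_{U\cap\Omega_n}|F|$ has mean at most $\frac12\varepsilon k|U|$.

Put $w(y):=\int_{U\cap\Omega_n}|G(x,y)|\,dx$. Comparison with a ball of volume $|U|$ gives
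$$\sup w\le C|U|^{1/d},\qquad\int w^2d\lambda\le C\int_U\int_U|x-x'|^{2-d}dx\,dx'\le C|U|^{1+2/d},$$
where $d\ge3$ is used again. Replacing $Y_i$ by $Y_i'$ changes $Z$ by at most $w(Y_i)+w(Y_i')$. The $i$-th difference of the Doob martingale of $Z$ is thus bounded by $w(Y_i)+\mathbb Ew(Y_1)$, and the conditional variances sum to at most $4\int w^2d\lambda$.

If $N\omega\ge1$, then $k\le|U|^{1/d}$. Fact 3.1 with $t=\frac12\varepsilon k|U|$ then bounds the probability by
$$\exp(-c\varepsilon^2k^2|U|^{1-2/d})\le\exp\{-c\varepsilon^2(N\omega)^{1-2/d}k^d\}.$$
It remains to take $N$ large. ∎

### 3.2 Basic Arguments

Choose $0<c_1\le1$ such that $\lambda(B(x,s/16))\ge c_1s^d$ for $x\in\Omega_n$ and $s\le r_1n^{1/d}$. Fix $\varepsilon:=c_1/(5\cdot22^d)$, take $N$ from Proposition 3.1, and set
$$\Lambda_0:=36\beta N,\qquad\Lambda:=8\Lambda_0,\qquad\theta:=\frac1{6\Lambda}.$$
These constants do not depend on $k_0$ or $r_0$. We require $\Lambda r_0\le r_1$.

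A ball $B$ is called *$k$-regular* if the following conditions hold.

- (L.1) $\lambda(A)\le\max\{1,\mu(A^k)\}$ for every Borel set $A\subset B\cap\Omega_n$.
- (L.2) $\#S\le\lambda(S^k)$ for every set $S$ of sample points in $B$.
- (L.3) $\int_{U\cap\Omega_n}|F|\le\varepsilon k|U|$ whenever $U\subset B$ is a union of cubes of the grid $k\mathbb Z^d$ and $|U|\ge N\omega k^d$.

A ball contained in a $k$-regular ball is $k$-regular. Because of the maximum with $1$, condition (L.1) does not exclude empty balls of radius $k$. This is why irregularity will be much rarer than an empty ball.

The next statement is deterministic, for distinct sample points.

**Proposition 3.2** *Let $\ell$ be a positive $\theta$-Lipschitz function on $\Omega_n$. Suppose that for each $x\in\Omega_n$ there is an admissible $k=k(x)$ such that $B(x,\Lambda k)$ is $k$-regular and*
$$k\le\ell\le2k\quad\text{on }\Omega_n\cap B(x,\Lambda k).\tag{3.2}$$
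*Then there is an allocation with $|T(x)-x|\le\max\{\ell(x),D(x)\}$ for all $x\in\Omega_n$.*

*Proof* Call $Y_i$ a *neighbour* of $x$ if $|x-Y_i|\le\max\{\ell(x),D(x)\}$. Every $x$ has a neighbour. The set $\Omega_n\cap B(x,k(x))$ has measure greater than $1$ for $k_0$ large, so (L.1) gives $D(x)\le2k(x)$. All neighbours of $x$ therefore lie within distance $2\ell(x)$.

Let $\mathcal N(A)$ be the set of neighbours of points of $A$. We prove Hall's condition,
$$\lambda(A)\le\#\mathcal N(A)\quad\text{for all Borel }A\subset\Omega_n.\tag{3.3}$$
For non-empty $A$, define
$$u_A(y):=\operatorname{dist}(y,A)/\ell(y),\qquad I(A):=\{y\in\Omega_n:\tfrac14\le u_A(y)\le\tfrac12\}.$$
By the Lipschitz property of $\ell$,
$$u_A(Y_i)<\tfrac12\ \Longrightarrow\ Y_i\in\mathcal N(A).\tag{3.4}$$
Suppose that (3.3) fails. Among the sets which violate it, choose $A$ so that $I:=I(A)$ meets as few cubes of the grid $\mathbb Z^d$ as possible.

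*Step 1: the set $I$ has no small isolated part.* Fix $x\in I$, and write $k=k(x)$, $\psi=\psi_x$ and $w=4\beta k$. We claim that $I$ meets every shell
$$\Sigma:=\{y\in\Omega_n:t\le\psi(y)\le t+3w\},\qquad0\le t\le\tfrac12\Lambda k-3w.$$
We use the following observation, for $y,y'\in\Omega_n$:
$$\psi(y)\le\tfrac12\Lambda k,\quad|y-y'|\le2\max\{\ell(y),\ell(y')\}\quad\Longrightarrow\quad|\psi(y)-\psi(y')|\le w.\tag{3.5}$$
Indeed, $|y-y'|\le4k+2\theta|y-y'|$, so $y'\in B(x,\Lambda k)$. Then (3.2) gives $|y-y'|\le4k$.

Suppose that $I\cap\Sigma=\emptyset$. Since $\Sigma$ is connected, there are two cases.

(a) $u_A>\frac12$ on $\Sigma$. Then $A$ is the disjoint union of $A_0:=A\cap\{\psi<t\}$ and $A':=A\cap\{\psi>t+3w\}$. By two applications of (3.5), these sets have no common neighbour. By (L.1), (3.2) and the fact that every point has a neighbour, $\lambda(A_0)\le\#\mathcal N(A_0)$. Hence $A'$ violates (3.3). Moreover, $u_{A'}>\frac12$ on $\{\psi\le t+3w\}$. On $\Sigma$ this holds because $u_{A'}\ge u_A$, and on $\{\psi<t\}$ it follows from (3.5).

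(b) $u_A<\frac14$ on $\Sigma$. By (3.4), all sample points in $\Sigma$ belong to $\mathcal N(A)$. Let $S$ be the set of sample points in $\{\psi<t\}$ which do not, and put $A':=A\cup\{y\in\Omega_n:\psi(y)\le t+w\}$. By (3.5), $\mathcal N(A')\subset\mathcal N(A)\cup S$. The set $S^k$ lies in $A'$, and by (3.2) it is disjoint from $A$. Thus (L.2) gives $\lambda(A')\ge\lambda(A)+\#S$, and $A'$ violates (3.3). Moreover, $u_{A'}<\frac14$ on $\{\psi\le t+3w\}$.

In both cases $A$ and $A'$ differ only within $\{\psi\le t+w\}$. By (3.5), $\min(u_A,1)=\min(u_{A'},1)$ on $\{\psi>t+3w\}$. Therefore $I(A')=I\cap\{\psi>t+3w\}$. When $k_0\ge\sqrt d$, this set misses a unit cube containing $x$. This contradicts the choice of $A$ and proves the claim.

*Step 2: the field is small on average over $I$.* Let $Z$ be a maximal subset of $I$ for which the balls $B(z,2\ell(z))$ are disjoint. By maximality, each $y\in I$ lies within distance $5\min\{\ell(y),\ell(z)\}$ of some $z\in Z$.

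Fix $x\in I$ and $k=k(x)$. Step 1, with $t=9jw$ for $j=0,\ldots,N-1$, gives $N$ points of $I\cap B(x,(\Lambda_0-24)k)$ at mutual distances at least $24k$. Each lies within distance $10k$ of $Z$. Hence
$$\#\big(Z\cap B(x,\Lambda_0\ell(x))\big)\ge N\quad\text{for every }x\in I.\tag{3.6}$$

Let $Z'$ be a maximal subset of $Z$ for which the balls $B(z',\Lambda_0\ell(z'))$ are disjoint. Assign to $z'$ the points of $Z$ in its ball. By maximality, every other point of $Z$ can be assigned to some $z'$ within distance $3\Lambda_0\ell(z')$. This partitions $Z$ into groups, each of which has at least $N$ points by (3.6).

Consider the group of $z'$. Let $m$ be its size, and $k=k(z')$. Let $U$ be the union of the cubes of $k\mathbb Z^d$ which meet one of the balls $B(z,5\ell(z))$ of the group. The group lies in $B(z',6\Lambda_0k)$, where $k\le\ell\le2k$. Consequently,
$$U\subset B(z',\Lambda k),\qquad N\omega k^d\le|U|\le22^dmk^d.$$
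By (L.3), $\int_{U\cap\Omega_n}|F|/\ell\le22^d\varepsilon mk^d$. The sets $U$ cover $I$, so summing over the groups gives
$$\int_I\frac{|F|}{\ell}\le22^d\varepsilon\sum_{z\in Z}\ell(z)^d.\tag{3.7}$$

*Step 3: the gain near the boundary of $A$.* Let $z\in Z$. By Lemma 2.1(b), a path in $\Omega_n$ of length at most $\ell(z)$ joins $z$ to the closure of $A$. It contains a point $y$ with $u_A(y)=\frac18$. On $B(z,2\ell(z))$, the function $\ell$ differs from $\ell(z)$ by less than one percent. Hence $0<u_A<\frac14$ on $\Omega_n\cap B(y,\ell(z)/16)$. These sets lie in the disjoint balls $B(z,2\ell(z))$, so
$$\lambda\{0<u_A<\tfrac14\}\ge c_1\sum_{z\in Z}\ell(z)^d.\tag{3.8}$$

Put $g:=\min\{1,(2-4u_A)_+\}$. Then $|\nabla g|\le5\ell^{-1}\mathbf 1_I$ almost everywhere. By (3.4), (3.1), (3.7) and (3.8),
$$\#\mathcal N(A)\ge\int g\,d\mu=\int g\,d\lambda+\int\nabla g\cdot F\ge\lambda(A)+(c_1-5\cdot22^d\varepsilon)\sum_{z\in Z}\ell(z)^d=\lambda(A).$$
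This remains valid when $I$ is empty. The contradiction proves (3.3).

*Step 4: the allocation.* Partition $\Omega_n$ into finitely many classes, according to the set of neighbours. By (3.3) and the max-flow min-cut theorem, the mass of each class can be distributed among its neighbours so that no sample point receives more than $1$. The total mass is $n$, so each receives exactly $1$. Cut each class by parallel hyperplanes into pieces of the prescribed masses, and send each null class to one of its neighbours. This defines $T$. ∎

If $\ell$ depends measurably on the sample, so does $T$, provided that in Step 4 we select the flow of least Euclidean norm.

### 3.3 Binomial Inequalities

We use the following Chernoff bounds.

**Fact 3.2** *Let $0<a<b$, and put $J(a,b):=b-a-a\log(b/a)$. A binomial variable of mean $b$ is at most $a$ with probability at most $e^{-J(a,b)}$. A binomial variable of mean $a$ is at least $b$ with probability at most $e^{-J(b,a)}$, where $J(b,a):=a-b+b\log(b/a)$.*

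Note that $J(b,a)\ge J(a,b)$, since $(a+b)\log(b/a)\ge2(b-a)$. Also, $J(a,b)$ is homogeneous of degree one and increasing in $b>a$. Since $\log(1+1/t)\le1/t$ and $d\ge3$, we have, for $t>0$,
$$J\big(t^d,(1+t)^d\big)\ge(1+t)^d-t^d-d\,t^{d-1}\ge1+d\,t.\tag{3.9}$$

**Proposition 3.3** *For each admissible $k$ and each $z\in\Omega_n$,*
$$\mathbb P\big(B(z,2\Lambda k)\text{ is not }k\text{-regular}\big)\le Ce^{-ck^{d-1}}\int_{B(z,Ck)}q(x,k)\,\lambda(dx).\tag{3.10}$$

*Proof* Put $W:=\Omega_n\cap B(z,2\Lambda k)$. Let $q^*$ be the maximum of $q(\cdot,k)$ over $\Omega_n\cap B(z,C'k)$, where $C':=\max(2\Lambda,C_{2\Lambda})$ and $C_{2\Lambda}$ comes from Lemma 2.3. By (2.4), $q(\cdot,k)\ge cq^*$ within distance $k^{-d}$ of a maximizer. The integral in (3.10) is therefore at least $ck^{-d^2}q^*$. It suffices to bound the probability by $Ck^Ce^{-ck^{d-1}}q^*$.

*Failure of (L.3).* The number of sets $U$ is bounded by a constant. By Proposition 3.1 and (2.4), each contributes at most $e^{-f_+\omega k^d}q^*$.

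*Failure of (L.1) for a small set.* Suppose that $A\subset W$ violates (L.1), with $\lambda(A)\le\delta k^d$. Here $0<\delta<1$ will be chosen below. Put $j:=\lceil\lambda(A)\rceil-1$. Then
$$1\le j<\lambda(A),\qquad\mu(A^k)\le j,$$
and $A$ contains two points at distance at least $cj^{1/d}$.

Replace these points by the nearest points $x,y$ of a fixed $k^{-d}$-net of $W$, of cardinality at most $Ck^C$. The set
$$H:=B(x,k-k^{-d})\cup B(y,k-k^{-d})$$
contains at most $j$ sample points. Let $m$ be the smaller of $\lambda(B(x,k))$ and $\lambda(B(y,k))$. For $k_0$ large, Lemma 2.2 gives
$$m+c_2k^{d-1}j^{1/d}\le\lambda(H)\le2f_+\omega k^d\le n/2.$$
For fixed $j,x,y$ satisfying these inequalities,
$$\mathbb P(\mu(H)\le j)\le\Big(1-\frac{\lambda(H)}n\Big)^n\sum_{i=0}^j\frac{(2\lambda(H))^i}{i!}\le q^*\exp\Big\{-c_2k^{d-1}j^{1/d}+j\log\frac{Ck^d}j\Big\}.$$
Here we used $(1-\lambda(H)/n)^n\le(1-m/n)^ne^{m-\lambda(H)}$.

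Fix $\delta$ so that $t\log(C/t)\le\frac12c_2t^{1/d}$ for $0<t\le\delta$. Taking $t=j/k^d$, we see that the last bound is at most $q^*\exp(-\frac12c_2k^{d-1})$. There are at most $Ck^C$ triples $(j,x,y)$, so this case is settled.

*Failure of (L.1) for a large set, or of (L.2).* Let $\eta>0$ be small. Cover $W$ by its intersections with the closed cubes of a grid whose cubes have diameter $\eta k$. For a violating set $A$ or $S$, let $A_*$ be the union of the cells which meet it, and put $H:=A_*^{(1-\eta)k}$. Then $H$ is contained in $A^k$ or $S^k$, respectively. The number of possible sets $A_*$ is bounded in terms of $\eta$.

Let $z^*$ be given by Lemma 2.3 with $L=2\Lambda$, and write
$$a:=\lambda(A_*),\qquad b:=\lambda(H),\qquad m:=\lambda(B(z^*,k))\asymp k^d,\qquad t:=(a/m)^{1/d}.$$
Then $t\le t_1$, for a constant $t_1$ independent of $\eta$. For $r_0\le r_2(2\Lambda,\eta)$, (2.5) gives
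$$b\ge(1-2\eta)^d(1+t)^dm.\tag{3.11}$$
A failure of (L.1) with $\lambda(A)>\delta k^d$ implies $a>\delta k^d$ and $\mu(H)\le a$. A failure of (L.2) implies $\mu(A_*)\ge b$.

For small $\eta$, (3.11) gives $b\ge m/2$. We can thus choose $t_0>0$, independently of $\eta$, so that $t\le t_0$ forces both $a\le\delta k^d$ and $J(b,a)\ge2m$, with the convention $J(b,0)=\infty$. When $t\le t_0$, only the event $\mu(A_*)\ge b$ is relevant, and its probability is at most $e^{-2m}$.

Now fix $\eta$ so small that, by (3.9), (3.11) and uniform continuity,
$$b>a\quad\text{and}\quad J(a,b)\ge(1+t_0)m\qquad\text{whenever }t_0\le t\le t_1.$$
By Fact 3.2, every relevant event has probability at most $e^{-(1+c_3)m}$, where $c_3:=\min(1,t_0)$. For $r_0$ small,
$$q^*\ge(1-m/n)^n\ge e^{-(1+c_3/2)m}.$$
The total contribution of this case is therefore at most $Ce^{-ck^d}q^*$. ∎

### 3.4 Choice of the Local Bandwidth

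We now complete the proof of (2.6). For each admissible $k$, fix a maximal $k$-separated set $\mathcal Z_k\subset\Omega_n$. Call $(k,z)$ a *defect* if $z\in\mathcal Z_k$ and $B(z,2\Lambda k)$ is not $k$-regular. Let $\nu_k$ be the number of defects of radius $k$. The balls in (3.10) have bounded overlap, so
$$\mathbb E\nu_k\le Ce^{-c_4k^{d-1}}V(k).\tag{3.12}$$
By (2.4), we can fix $0<\tau\le1$ such that, for all admissible $s$,
$$V(s-\tau)\le\exp(\tfrac14c_4s^{d-1})\,V(s).\tag{3.13}$$
We use only the admissible radii in the progression $k_0,k_0+\tau,k_0+2\tau,\ldots$. Let $k_*$ be the largest of them. For large $n$, $k_*\ge\frac12r_0n^{1/d}$.

If $\nu_{k_*}>0$, set $\ell\equiv\infty$, and obtain an allocation by cutting $\Omega_n$ into $n$ parallel slices of mass $1$. Otherwise, define
$$\ell(x):=\max\Big\{k_0,\ \max_{(k,z)\text{ defect}}\big[k+\tau-\theta(|x-z|-3\Lambda k)_+\big]\Big\}.$$
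This function is $\theta$-Lipschitz, and $k_0\le\ell\le k_*$.

We check the hypothesis of Proposition 3.2. Given $x\in\Omega_n$, let $k$ be the largest term of the progression such that $\ell\ge k$ on $\Omega_n\cap B(x,\Lambda k)$. Then $k_0\le k\le k_*$. By maximality,
$$\ell<k+\tau\quad\text{at some point of }\Omega_n\cap B(x,\Lambda(k+\tau)).\tag{3.14}$$
Hence $\ell\le k+\tau+3\theta\Lambda k\le2k$ on $\Omega_n\cap B(x,\Lambda k)$, which gives (3.2).

Choose $z\in\mathcal Z_k$ with $|x-z|\le k$. If $(k,z)$ were a defect, we would have $\ell\ge k+\tau$ on $\Omega_n\cap B(z,3\Lambda k)$, contrary to (3.14). Thus $B(z,2\Lambda k)$ is $k$-regular, and so is the smaller ball $B(x,\Lambda k)$.

In all cases we obtain an allocation with $|T(x)-x|\le\max\{\ell(x),D(x)\}$. It satisfies $M(s)\subset\{\ell>s\}$ for every $s$.

Let $k_0\le s\le k_*$. A defect $(k,z)$ can raise $\ell$ above $s$ only if $k>s-\tau$. If $k<k_*$, it can do so only within $B(z,15\Lambda k)$. If $k=k_*$, we use the bound $\lambda(\Omega_n)=n\le Ck_*^d$. Therefore
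$$\lambda(M(s))+\mathbf 1\{M(s)\ne\emptyset\}\le C\sum_{s-\tau<k\le k_*}k^d\nu_k,$$
where $k$ runs over the progression. Take expectations, and use (3.12), the monotonicity of $V$, and (3.13). We obtain
$$\mathbb E\lambda(M(s))+\mathbb P(M(s)\ne\emptyset)\le Ce^{-c_4s^{d-1}/2}\,V(s-\tau)\le Ce^{-c_4s^{d-1}/4}\,V(s).$$
For $0<s<k_0$, the left-hand side is at most $n+1$, while $V(s)\ge cn$. The same bound then holds with a larger $C$. This proves (2.6), and hence Theorem 2.1, with $h_0:=(r_0/2)^d$. ∎

## References

1. S. Chatterjee, R. Peled, Y. Peres, D. Romik, Gravitational allocation to Poisson points. Ann. Math. **172**, 617–671 (2010)
2. P. Deheuvels, Strong bounds for multidimensional spacings. Z. Wahrscheinlichkeitstheorie Verw. Geb. **64**, 411–424 (1983)
3. P. Deheuvels, Uniform-in-bandwidth functional limit laws for multivariate empirical processes, in *High Dimensional Probability VIII*, Progress in Probability, vol. 74 (Springer, Cham, 2019), Chap. 12
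4. P. Erdős, A. Rényi, On random matrices. Publ. Math. Inst. Hung. Acad. Sci. **8**, 455–461 (1964)
5. D.A. Freedman, On tail probabilities for martingales. Ann. Probab. **3**, 100–118 (1975)
6. N. García Trillos, D. Slepčev, On the rate of convergence of empirical measures in ∞-transportation distance. Can. J. Math. **67**, 1358–1383 (2015)
7. M. Goldman, D. Trevisan, Convergence of asymptotic costs for random Euclidean matching problems. Probab. Math. Phys. **2**, 341–362 (2021)
8. A.E. Holroyd, Y. Peres, Extra heads and invariant allocations. Ann. Probab. **33**, 31–52 (2005)
9. S. Janson, Random coverings in several dimensions. Acta Math. **156**, 83–118 (1986)
10. K. Joag-Dev, F. Proschan, Negative association of random variables with applications. Ann. Stat. **11**, 286–295 (1983)
11. M. Laczkovich, Uniformly spread discrete sets in $\mathbb R^d$. J. Lond. Math. Soc. **46**, 39–57 (1992)
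12. T. Leighton, P. Shor, Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. Combinatorica **9**, 161–187 (1989)
13. R. Markó, Á. Timár, A Poisson allocation of optimal tail. Ann. Probab. **44**, 1285–1307 (2016)
14. M.D. Penrose, On $k$-connectivity for a geometric random graph. Random Struct. Algorithms **15**, 145–164 (1999)
15. M.D. Penrose, Random Euclidean coverage from within. Probab. Theory Relat. Fields **185**, 747–814 (2023)
16. P.W. Shor, J.E. Yukich, Minimax grid matching and empirical measures. Ann. Probab. **19**, 1338–1348 (1991)
17. M. Sodin, B. Tsirelson, Uniformly spread measures and vector fields. J. Math. Sci. **165**, 491–497 (2010)
18. M. Talagrand, The transportation cost from the uniform measure to the empirical measure in dimension $\ge3$. Ann. Probab. **22**, 919–959 (1994)
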